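# The Critical Bundle Size of the Aggregate Subgradient Method With Errors on Regular Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's method for convex minimization with errors stores one aggregate subgradient and up to $M\ge1$ ordinary ones. We determine the least $M$ for which it can converge linearly, null steps included. The objective $f$ is a maximum of smooth convex functions, is evaluated by approximate maximization, and has a regular minimizer $x^*$. (For finite maxima, regularity is generic under linear perturbations.) For a positive initial tolerance the answer is $d+1$, where $d=\dim\partial f(x^*)$. If $M\le d$, the method's optimality measure and its tolerance are of exact order $1/k$, whatever the starting point, the errors and the rule for selecting subgradients. If $M\ge d+1$, discarding subgradients at random gives linear convergence in expectation.

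## 1. Introduction

This paper is concerned with the storage needed by the algorithm of Kiwiel [8] for minimizing

$$f(x)=\max\{\phi_u(x):u\in U\},\qquad x\in R^N. \tag{1}$$

Here $U$ is a compact metric space, possibly finite, and each $\phi_u$ is convex and differentiable. We assume that $\phi_u(x)$ is continuous in $(u,x)$ and that $\nabla\phi_u(x)$ is Lipschitz in $(u,x)$ on bounded sets. Evaluations are made as suggested in [8]: given $x$ and $\varepsilon\ge0$, a subroutine returns an arbitrary $u$ with $\phi_u(x)\ge f(x)-\varepsilon$, and one sets

$$f_\varepsilon(x)=\phi_u(x),\qquad g_\varepsilon(x)=\nabla\phi_u(x). \tag{2}$$

The algorithm keeps an aggregate of its past linearizations, together with a bundle of ordinary ones. It converges even if the bundle has one element, and [8] remarks that a larger bundle will increase the speed. We ask how much larger it must be. There is a particular reason to ask this when errors are present. Every linearization carries the tolerance with which it was computed, so the aggregate must keep shedding its old contents as the tolerance falls.

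Let $x^*$ minimize $f$, and put $U^*=\{u:\phi_u(x^*)=f(x^*)\}$. The vectors $\nabla\phi_u(x^*)$, $u\in U^*$, are the *active gradients*. Their convex hull is $\partial f(x^*)$, and we denote its dimension by $d$. We call $x^*$ *regular* if, for some $\mu>0$:

- **(R1)** $f(x)\ge f(x^*)+\mu|x-x^*|^2$ for $x$ near $x^*$;
- **(R2)** $U^*$ is finite, and $\phi_u(x^*)\le f(x^*)-\mu\operatorname{dist}(u,U^*)^2$ for all $u$;
- **(R3)** $0$ is not a convex combination of $d$ or fewer active gradients.

Condition (R2) is automatic for finite $U$. Condition (R3) holds if the active gradients are affinely independent and have positive multipliers, but it also allows far more than $d+1$ active functions. For finite $U$, almost every linear perturbation of $f$ has either a regular minimizer or none (Proposition 3.6).

We show that, at a regular minimizer and with a positive initial tolerance, the order of convergence does not improve gradually with the bundle size. With at most $d$ ordinary subgradients, the quantity used in the stopping test is of exact order $1/k$ in every run. With $d+1$ of them, selected by a rule that uses no information about $f$, its expectation decreases geometrically.

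Under quadratic growth and with exact evaluations, Du and Ruszczyński [4] bounded the number of iterations needed for accuracy $\tau$ by $O(\tau^{-1}\log\tau^{-1})$, and Díaz and Grimmer [3] obtained $O(\tau^{-1})$. These are worst-case upper bounds. Our lower bound applies to each regular problem separately, in fixed dimension.

For piecewise smooth functions with quadratic growth, Zhang and Sra [12] proved linear convergence of a level method whose memory is at least the number of smooth pieces (for local results, of those near the solution). Lin and Zhang [10] proved linear convergence under piecewise smoothness for a proximal bundle method with periodic aggregation. The rates in [12] are explicit and do not require (R3). Under (R3), we replace the number of pieces by $d+1\le N+1$ and show that this cannot be reduced. For example, an $\ell_1$-regularized least squares problem whose solution has $d$ zero coordinates has $2^d$ active pieces.

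Two older results are close in spirit, since null steps are dual to conditional gradient steps (see Liang [9]). Our lower bound adapts the idea of Canon and Cullum [1] that weights whose squares have small tails cannot remove an old component quickly. Hearn, Lawphongpanich and Ventura [5] related finiteness of restricted simplicial decomposition to the dimension of the optimal face. Both papers treat one fixed problem over a polytope, whereas here the center moves and every stored linearization eventually becomes too inaccurate.

Section 2 recalls the method, and Section 3 contains the main theorem. Section 4 treats exact evaluations and other variations. Some open points are listed in Section 5.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $|J|$ for the number of elements of a set $J$.

## 2. The Method

Let $\varepsilon^0$ be the initial tolerance and $\varepsilon^k$ the tolerance accepted at iteration $k$. The trial point $y^j$ is evaluated with tolerance $\varepsilon^{j-1}$. This gives an index $u_j$, a gradient $g^j=\nabla\phi_{u_j}(y^j)$, and the linearization, or *cut*,

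$$f_j(x)=\phi_{u_j}(y^j)+\langle g^j,x-y^j\rangle-2\varepsilon^{j-1}. \tag{3}$$

By convexity,

$$f_j\le\phi_{u_j}-2\varepsilon^{j-1}\le f-2\varepsilon^{j-1}. \tag{4}$$

**ALGORITHM 2.1** (Kiwiel [8]).

*Step 0 (Initialization).* Choose $x^1=y^1$, $\varepsilon^0\ge0$, $\varepsilon_s\ge0$ and $0<m_L<m_R<1$. Put $\kappa=(m_R-m_L)/5$, $J^1=\{1\}$, $\tilde f^0=f_1$ and $k=1$.

*Step 1 (Direction finding).* With $\hat f^k=\max\{\tilde f^{k-1},f_j:j\in J^k\}$, let $y^{k+1}$ solve

$$\text{minimize }\ \hat f^k(y)+\tfrac12|y-x^k|^2. \tag{5}$$

Let $\lambda_p^k$ and $\lambda_j^k$, $j\in J^k$, be Lagrange multipliers, which are nonnegative and sum to one. Put

$$\tilde f^k=\lambda_p^k\tilde f^{k-1}+\sum_{j\in J^k}\lambda_j^kf_j,\qquad p^k=\nabla\tilde f^k,\qquad \ell^k=\hat f^k(y^{k+1}).$$

*Step 2 (Accuracy updating).* Starting from $\varepsilon=\varepsilon^{k-1}$, halve $\varepsilon$ as long as $\varepsilon>\kappa[f_\varepsilon(x^k)+\varepsilon-\ell^k]$. Call the result $\varepsilon^k$, and put $v^k=\ell^k-f_{\varepsilon^k}(x^k)-\varepsilon^k$.

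*Step 3 (Stopping criterion).* Stop if $|v^k|\le\varepsilon_s$.

*Step 4 (Trial point testing).* If $f_{\varepsilon^k}(y^{k+1})\le f_{\varepsilon^k}(x^k)+m_Lv^k-2\varepsilon^k$, put $x^{k+1}=y^{k+1}$ (serious step). Otherwise put $x^{k+1}=x^k$ (null step).

*Step 5 (Linearization updating).* Form $f_{k+1}$ from the evaluation in Step 4. Select $\hat J^k\subset J^k$, put $J^{k+1}=\hat J^k\cup\{k+1\}$, and return to Step 1 with $k+1$ in place of $k$.

We have written the method in terms of affine functions. Since (5) does not involve the tolerance tested in Step 2, it need not be solved again after a halving. We lower the first cut like all the others, in accordance with formula (3) of [8]; Step 0 of [8] omits this term.

The optimality conditions for (5) give

$$y^{k+1}=x^k-p^k,\qquad \tilde f^k(y^{k+1})=\ell^k,\qquad f_j(y^{k+1})=\ell^k\ \text{ if }\lambda_j^k>0. \tag{6}$$

Thus the optimal value of (5) is $q_k=\ell^k+\frac12|p^k|^2$. Put $\delta_k=f(x^k)-\ell^k$. By (4), $\tilde f^k\le f-2\varepsilon^{k-1}$. Also, the bracket in Step 2 lies between $\delta_k$ and $\delta_k+\varepsilon$. Hence

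$$|p^k|^2+2\varepsilon^{k-1}\le\delta_k\le|v^k|\le2\delta_k. \tag{7}$$

In particular, Step 2 is finite, and the method never stops if $\varepsilon^0>0=\varepsilon_s$. When a halving occurs, the last rejected tolerance is $2\varepsilon^k$, so

$$\varepsilon^k>\tfrac12\kappa\delta_k\ge\kappa\varepsilon^{k-1}\qquad\text{if }\varepsilon^k<\varepsilon^{k-1}. \tag{8}$$

As in [8], Step 4 and the inequality $5\varepsilon^k\le(m_R-m_L)|v^k|$ yield

$$f(x^{k+1})\le f(x^k)-m_L\delta_k\qquad\text{at a serious step}, \tag{9}$$

$$f_{k+1}(y^{k+1})\ge\ell^k+(1-m_R)\delta_k\qquad\text{at a null step}. \tag{10}$$

Step 5 leaves the selection open. By *random selection with capacity $M$* we mean the following rule. If $|J^k|<M$, keep all of $J^k$. Otherwise delete one element, drawn uniformly with fresh randomness. The errors and the choice of multipliers may depend on the entire past, but not on future draws.

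## 3. Convergence

Throughout this section $c$ and $C$ are positive constants whose values may change from line to line. They depend only on the family $\{\phi_u\}$ and on $x^1$, $\varepsilon^0$, $m_L$ and $m_R$. In particular, they do not depend on the errors or on the selections. The same holds for the threshold implied by "for large $k$". If the method stops with $v^k=0$, all error measures are taken to be zero from then on.

**THEOREM 3.1.** *Let $f$ be as in (1)–(2), with a regular minimizer $x^*$. Let $d=\dim\partial f(x^*)$ and $\varepsilon_s=0$. Then:*

(i) *For every selection, $f(x^k)-f(x^*)\le C|v^k|$ and $\varepsilon^k\le|v^k|\le C/k$.*

(ii) *If $\varepsilon^0>0$ and $|J^k|\le d$ for all $k$, then $|v^k|\ge\varepsilon^k\ge c/k$ for all $k$. Moreover, unless some $x^k$ equals $x^*$, we have $f(x^k)-f(x^*)\ge c/k$ for infinitely many $k$.*

(iii) *If $\varepsilon^0\ge0$ and random selection with capacity $M\ge d+1$ is used, then $\mathbb E|v^k|\le Ce^{-ck}$.*

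For the proof we take $x^*=0$ and $f(x^*)=0$. By (R1) and convexity, the set $\{f\le f(x^1)\}$ is compact. After decreasing $\mu$, we have $f(x)\ge\mu|x|^2$ on this set, which contains every $x^k$. Define

$$e_k=-\tilde f^k(0)\ge2\varepsilon^{k-1},\qquad s_k=|p^k-p^{k-1}|,\qquad \Psi_k=f(x^k)-q_k+\frac{2}{m_L}f(x^k).$$

Thus $e_k$ is the error of the aggregate at the solution. The first lemma collects estimates of a standard kind (compare [3], [4], [7]).

**LEMMA 3.2.** *We have*

$$\tfrac12\delta_k\le\Psi_k\le C\delta_k,\qquad f(x^k)+e_k+|\ell^k|+|p^k|^2+|y^{k+1}|^2\le C\Psi_k, \tag{11}$$

$$\begin{aligned}
\Psi_k-\Psi_{k+1}&\ge\delta_k+\tfrac12s_{k+1}^2&&\text{at a serious step},\\
\Psi_k-\Psi_{k+1}&=q_{k+1}-q_k\ge\tfrac12s_{k+1}^2&&\text{at a null step}.
\end{aligned}\tag{12}$$

*If step $k$ is null, $F$ is a convex combination of the cuts $f_j$, $j\in J^{k+1}$, and $h=F(y^{k+1})-\ell^k>0$, then*

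$$\Psi_k-\Psi_{k+1}\ge\tfrac12\min\{h,\ h^2/|\nabla F-p^k|^2\}. \tag{13}$$

*Proof.* By (6) and (7),

$$f(x^k)+e_k=\delta_k-|p^k|^2+\langle p^k,x^k\rangle\le\delta_k+\frac{\delta_k}{2\mu}+\frac12f(x^k).$$

Hence $f(x^k)+e_k\le C\delta_k$. Also $f(x^k)-q_k=\delta_k-\frac12|p^k|^2$ lies in $[\delta_k/2,\delta_k]$. These facts give (11), since $\ell^k=f(x^k)-\delta_k$ and $y^{k+1}=x^k-p^k$.

From $\ell^{k+1}\ge\tilde f^k(x^{k+1}-p^{k+1})$ we obtain

$$q_{k+1}\ge\tilde f^k(x^{k+1})-\tfrac12|p^k|^2+\tfrac12s_{k+1}^2. \tag{14}$$

The first two terms on the right add up to $q_k$ at a null step. At a serious step they add up to $q_k-|p^k|^2\ge q_k-\delta_k$. Together with (9), this proves (12).

Finally, $\hat f^{k+1}\ge(1-t)\tilde f^k+tF$ for $0\le t\le1$. Substituting this minorant in (5) gives

$$q_{k+1}\ge q_k+th-\tfrac12t^2|\nabla F-p^k|^2.$$

Maximizing over $t$ yields (13). ∎

*Proof of Theorem* 3.1(i). Since $\delta_1\le3\varepsilon^0+|g^1|^2$, we have $\Psi_k\le\Psi_1\le C$. By (11), all $x^k$ and $y^k$ lie in a fixed ball $B$ centered at $0$. Let $L\ge1$ bound all $|\nabla\phi_u|$ on $B$.

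Apply (12) at serious steps, and (10) and (13) with $F=f_{k+1}$ at null steps. In both cases $\Psi_{k+1}\le\Psi_k-c\Psi_k^2$. Therefore $\Psi_k\le C/k$, and (7) and (11) complete the proof. ∎

We next locate the cuts that matter. Let $V$ be the span of the active gradients; it has dimension $d$ because $0\in\partial f(0)$. Let $P$ be the orthogonal projection onto $V$, and put $r_k=|Py^{k+1}|$. To each cut $f_j$ attach the active gradient $a_j=\nabla\phi_u(0)$, where $u$ is a point of $U^*$ nearest to $u_j$.

**LEMMA 3.3.** *If a cut satisfies $f_j(y^{k+1})\ge\ell^k$, then*

$$\langle a_j,y^{k+1}\rangle\ge-C\Psi_k,\qquad |g^j-a_j|^2\le C(r_k+\Psi_k). \tag{15}$$

*Proof.* Write $y=y^{k+1}$ and $D=\operatorname{dist}(u_j,U^*)$. By (R2) and the Lipschitz property of the gradients,

$$\phi_{u_j}(y)\le-\mu D^2+\langle a_j,y\rangle+CD|y|+C|y|^2.$$

Using (11), we get

$$-C\Psi_k\le\ell^k\le f_j(y)\le\phi_{u_j}(y)\le\langle a_j,y\rangle+C\Psi_k-\tfrac12\mu D^2.$$

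This proves the first inequality. It also shows that $D^2$ and $\chi(y)$ are at most $C(r_k+\Psi_k)$, where $\chi=\phi_{u_j}-f_j\ge0$.

Let $H\ge2L$ be a Lipschitz constant for the gradients on the unit neighborhood of $B$. Then

$$0\le\chi\bigl(y-\nabla\chi(y)/H\bigr)\le\chi(y)-|\nabla\chi(y)|^2/(2H).$$

The second inequality follows, because $|g^j-a_j|\le|\nabla\chi(y)|+C(D+|y|)$. ∎

By (R3), the convex combinations of at most $d$ active gradients have a least norm $\sigma>0$. (Put $\sigma=1$ if $d=0$.) Consider the convex hull of any set of active gradients. By Carathéodory's theorem, each point of its boundary in $V$ is such a combination. Consequently:

$$\text{the hull either contains the ball }\{\xi\in V:|\xi|<\sigma\}\text{ or is disjoint from it.} \tag{16}$$

In particular, $\partial f(0)$ contains this ball, so $f(x)\ge\sigma|Px|$ for all $x$.

Call iteration $k$ *closed* if $0\in\operatorname{conv}\{a_j:\lambda_j^k>0\}$, and *open* otherwise. Put $\Lambda_k=1-\lambda_p^k$. If $\Lambda_k=0$, then $p^k=p^{k-1}$. Otherwise put $\bar a^k=\sum_j\lambda_j^ka_j/\Lambda_k$. For $k\ge2$, relations (6), (11) and (15) give

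$$p^k-p^{k-1}=\Lambda_k(\bar a^k+\eta^k),\qquad|\eta^k|\le C(r_k+\Psi_{k-1})^{1/2}\le Ck^{-1/4}. \tag{17}$$

At an open iteration $|\bar a^k|\ge\sigma$ by (16), and $|\eta^k|\le\sigma/4$ for large $k$. Hence

$$\Lambda_k\le2s_k/\sigma,\qquad|P(p^k-p^{k-1})|\ge s_k/2\qquad\text{at open iterations with large }k. \tag{18}$$

*Proof of Theorem* 3.1(ii). First we show that

$$\varepsilon^k\ge c\Psi_k. \tag{19}$$

If no halving has occurred, this follows from $\varepsilon^k=\varepsilon^0$ and $\Psi_k\le C$. If the last halving occurred at iteration $j\le k$, then (8) gives $\varepsilon^k\ge\kappa\delta_j/2\ge c\Psi_j\ge c\Psi_k$.

Since $|J^k|\le d$, every iteration is open. By (12) and (18), there is a $k_0$ such that

$$\sum_{j>k}\Lambda_j^2\le8\Psi_k/\sigma^2\qquad\text{for }k\ge k_0. \tag{20}$$

On the other hand, all cuts are nonpositive at $0$, so

$$e_j\ge(1-\Lambda_j)e_{j-1}. \tag{21}$$

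Let $k\ge k_0$ and $n\le c_2/\Psi_k$, where $c_2=\sigma^2/32$. The Cauchy–Schwarz inequality and (20) give $\Lambda_{k+1}+\dots+\Lambda_{k+n}\le\frac12$. Therefore $e_{k+n}\ge e_k/2\ge\varepsilon^k$. By (11) and (19), there is a constant $c_1\in(0,1)$ such that

$$\Psi_{k+n}\ge c_1\Psi_k\qquad\text{whenever }k\ge k_0\text{ and }0\le n\le c_2/\Psi_k. \tag{22}$$

Increase $k_0$ so that $n=1$ is always allowed.

For $k\le k_0$, (7) and (8) give $\Psi_k\ge\kappa^{k_0}\varepsilon^0$. For $k>k_0$, let $j$ be the least index in $[k_0,k]$ with $c_1\Psi_j\le\Psi_k$. If $j=k_0$, then $\Psi_k\ge c$. Otherwise $\Psi_k<c_1\Psi_{j-1}$, so (22) forces $k-j+1>c_2/\Psi_{j-1}$. Thus

$$\Psi_k\ge c_1\Psi_j\ge c_1^2\Psi_{j-1}\ge c_1^2c_2/k.$$

With (19), this proves the first assertion.

If no $x^k$ equals $0$, part (i) shows that there are infinitely many serious steps. At each of them (9) gives $f(x^k)\ge m_L\delta_k\ge c/k$. ∎

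For part (iii) we must show that the trial points approach $V^\perp$ much more closely than (11) indicates. A related contraction of normal components is used by Davis and Jiang [2].

**LEMMA 3.4.** *There is a constant $\rho\in(0,1)$ such that, for every selection and all large $k$,*

$$r_k\le\rho r_{k-1}+C\Psi_{k-1}.$$

*Proof.* Put $\xi=Py^{k+1}$. If iteration $k$ is closed, (16) provides a $j$ with $\lambda_j^k>0$ and $\langle a_j,\xi\rangle\le-\sigma r_k$. Then (15) gives $r_k\le C\Psi_k$.

Suppose that it is open, and put $\zeta=P(x^k-p^{k-1})=\xi+P(p^k-p^{k-1})$. By (15), (17) and (18),

$$\begin{aligned}
|\zeta|^2&\ge r_k^2-Cs_k(\Psi_{k-1}+k^{-1/4}r_k)+\tfrac14s_k^2\\
&\ge(1-Ck^{-1/2})r_k^2+\tfrac18s_k^2-C\Psi_{k-1}^2.
\end{aligned}\tag{23}$$

If step $k-1$ was serious, then $\zeta=P(2x^k-x^{k-1})$, so $|\zeta|\le3f(x^{k-1})/\sigma$. In this case (23) gives $r_k\le C\Psi_{k-1}$.

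If it was null, then $|\zeta|=r_{k-1}$ and $s_k=|y^{k+1}-y^k|$. Since $k\in J^k$,

$$Ls_k\ge f_k(y^k)-f_k(y^{k+1})\ge f(y^k)-3\varepsilon^{k-1}-\ell^k\ge\sigma r_{k-1}-C\Psi_{k-1}.$$

Substitution in (23) yields

$$(1-Ck^{-1/2})r_k^2\le\Bigl(1-\frac{\sigma^2}{16L^2}\Bigr)r_{k-1}^2+C\Psi_{k-1}^2,$$

and the lemma follows. ∎

*Proof of Theorem* 3.1(iii). Let $K=2C/(1-\rho)$, with the constants of Lemma 3.4, and put

$$\Theta_k=\max\{\Psi_k,\ r_k/K\},\qquad\rho'=(1+\rho)/2.$$

For large $k$ the lemma gives $r_{k+1}/K\le\rho'\Theta_k$. Hence $\Theta_k$ is eventually nonincreasing, and

$$\Theta_j\le\max\{\Psi_j,\ \rho'\Theta_k\}\qquad\text{for }j>k. \tag{24}$$

We shall find an integer $n$ and a positive $\theta\le1-\rho'$ such that, for large $k$ and conditionally on the history through Step 1 of iteration $k$,

$$\Theta_{k+n}\le(1-\theta)\Theta_k\quad\text{with probability at least }(1-d/M)^n. \tag{25}$$

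Since $1-d/M\ge1/(d+1)$, this implies $\mathbb E\Theta_k\le Ce^{-ck}$, and hence (iii).

If $\Psi_k\le\Theta_k/2$, then (25) follows from (24). We may therefore assume that $r_j\le2K\Psi$ for all $j\ge k$, where $\Psi=\Psi_k>0$. Say that the method is *stalled at $j$*, for $k<j\le k+n$, if $\Psi_j>(1-\theta)\Psi$. By (24), it suffices to bound from below the probability that it is not stalled at $k+n$.

Put $\omega=(n\theta)^{1/2}$. The constants below do not depend on $n$ or $\theta$ as long as $\omega\le1$. We shall fix $n$ first, then take $\theta$ small, and finally take $k$ large.

(a) *Reduction to linear inequalities in $V$.* Suppose that the method is stalled at $j$. For small $\theta$, (11) and (12) show that steps $k,\dots,j-1$ are null. For $k\le i\le j$, relation (12), the Cauchy–Schwarz inequality and $\ell^i=q_i-\frac12|p^i|^2$ give

$$|y^{i+1}-y^{k+1}|=|p^i-p^k|\le\omega(2\Psi)^{1/2},\qquad|\ell^i-\ell^k|\le C\omega\Psi.$$

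Define points of $V$, and affine functions on $V$, by

$$\xi_i=\frac{P(y^{i+1}-y^{k+1})}{\Psi},\qquad\psi_l(\xi)=\frac{f_l(y^{k+1})-\ell^k}{\Psi}+\langle a_l,\xi\rangle.$$

Then $|\xi_i|\le4K$. Let $f_l$ be any cut such that $f_l(y^{i+1})\ge\ell^i$ for some $i\in[k,j]$. Lemma 3.3 and the preceding bounds show that

$$|g^l-a_l|\le C\Psi^{1/2},\qquad\Bigl|\frac{f_l(y^{i+1})-\ell^i}{\Psi}-\psi_l(\xi_i)\Bigr|\le C\omega\quad\text{for all }i\in[k,j]. \tag{26}$$

In particular, by (6),

$$|\psi_l(\xi_j)|\le C\omega\quad\text{and}\quad|\psi_l(0)|\le C\qquad\text{if }\lambda_l^j>0. \tag{27}$$

By (10), the estimate (26) also applies to the newest cut $f_j$. It gives $\psi_j(\xi_{j-1})\ge c-C\omega$ and, since $j\in J^j$, also $\psi_j(\xi_j)\le C\omega$. Thus there is a constant $\beta>0$ such that, for small $\omega$,

$$|\xi_j-\xi_{j-1}|\ge\beta. \tag{28}$$

(b) *The cuts worth keeping.* Put $\gamma=\sigma\beta/32$. For a set $S$ of cuts, let

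$$Q(S)=\{\xi\in V:\psi_l(\xi)\le\gamma\text{ for all }l\in S\}.$$

We construct sets $S_j\subset J^j$ with $|S_j|\le d$ and $Q(S_j)\ne\varnothing$, and denote by $z_j$ the point of least norm in $Q(S_j)$. Start with $S_k=\varnothing$ and $z_k=0$. Continue as long as the method is stalled at $j$ and $S_{j-1}\subset J^j$. There are two cases.

*Case 1: some $l$ with $\lambda_l^j>0$ has $\psi_l(z_{j-1})>2\gamma$.* Put $S=S_{j-1}\cup\{l\}\subset J^j$. Every member of $S$ entered with a positive multiplier, so it satisfies (26) and the second bound in (27).

Suppose that $Q(S)$ is empty. By Farkas' lemma there are convex weights $\nu_i$, $i\in S$, such that $\sum\nu_ia_i=0$ and the constant function $\sum\nu_i\psi_i$ exceeds $\gamma$. For $F=\sum\nu_if_i$ and small $\omega$, (11) and (26) give

$$|\nabla F-p^{j-1}|^2\le C\Psi,\qquad F(y^j)-\ell^{j-1}\ge\gamma\Psi/2.$$

Then (13) yields $\Psi_{j-1}-\Psi_j\ge c\Psi$. For small $\theta$ this contradicts stalling.

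So $Q(S)$ is nonempty; let $z_j$ be its point of least norm. The vector $-z_j$ is a nonnegative combination of the normals of the constraints active at $z_j$. By Carathéodory's theorem for cones in $V$, at most $d$ of them are needed. Let these form $S_j$. Then $z_j$ is also the point of least norm in $Q(S_j)$.

Since $z_j\in Q(S_{j-1})$ and $\psi_l(z_{j-1})-\psi_l(z_j)>\gamma$,

$$|z_j|^2\ge|z_{j-1}|^2+|z_j-z_{j-1}|^2\ge|z_{j-1}|^2+\gamma^2/L^2.$$

By Hoffman's theorem [6], the distance from a point to a nonempty polyhedron is at most a constant, depending only on the normals, times the largest constraint violation at that point. Our normals come from a fixed finite set, so (27) gives $|z_j|\le C$. Hence Case 1 occurs at most $n_1$ times, where $n_1$ is a constant.

*Case 2: $\psi_l(z_{j-1})\le2\gamma$ whenever $\lambda_l^j>0$.* Put $S_j=S_{j-1}$ and $z_j=z_{j-1}=z$. For small $\omega$, (27) gives

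$$\langle a_l,z-\xi_j\rangle\le3\gamma\qquad\text{whenever }\lambda_l^j>0.$$

Write $\xi_{j-1}-\xi_j=tw$ with $|w|=1$; by (28), $t\ge\beta$.

If iteration $j$ is closed, (16) yields $|z-\xi_j|\le3\gamma/\sigma$. If it is open, (17) shows that $w$ is the direction of $\bar a^j+P\eta^j$, where $|\bar a^j|\ge\sigma$ and $|\eta^j|\le C\Psi^{1/2}$. For large $k$ this vector has norm at least $\sigma/2$, and its inner product with the bounded vector $z-\xi_j$ is at most $4\gamma$.

In either event $\langle w,z-\xi_j\rangle\le8\gamma/\sigma=\beta/4$. Therefore

$$|\xi_{j-1}-z|^2\ge|\xi_j-z|^2+t(t-\beta/2)\ge|\xi_j-z|^2+\beta^2/2.$$

As $|\xi_{j-1}-z|\le C$, Case 2 occurs at most $n_2$ times in succession, where $n_2$ is a constant.

(c) *Conclusion.* Take $n=(n_1+1)(n_2+1)$. The construction cannot be carried out for all $j=k+1,\dots,k+n$. So either stalling ends by iteration $k+n$, or a member of some $S_j$ with $j<k+n$ is deleted in Step 5 of iteration $j$.

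Each $S_j$ is determined before that deletion and has at most $d$ elements. Its conditional probability of surviving is therefore at least $1-d/M$. This proves (25). ∎

By (8), each iteration uses a bounded number of evaluations. Theorem 3.1 and Markov's inequality thus give the following result.

**COROLLARY 3.5.** *Let $x^*$ be regular, fix $\varepsilon^0>0$, and let $\varepsilon_s\downarrow0$. If $|J^k|\le d$ for all $k$, the number of evaluations before termination lies between $c/\varepsilon_s$ and $C/\varepsilon_s$. Under random selection with capacity $M\ge d+1$, its expectation is $O(\log(1/\varepsilon_s))$.*

It remains to show that regularity is the usual situation for finite maxima.

**PROPOSITION 3.6.** *If $U$ is finite, then for almost every $b\in R^N$ the function $\max_u[\phi_u-\langle b,\cdot\rangle]$ has either no minimizer or a regular one.*

*Proof.* The minimizers form the set $\partial f^*(b)$, where $f^*$ is the conjugate of $f$. The boundary of $\operatorname{dom}f^*$ has measure zero. By Mignot's theorem [11], a maximal monotone operator on $R^N$ is single-valued and differentiable at almost every interior point of its domain. So we need only consider interior points $b$ at which $\partial f^*(b)=\{x(b)\}$ and, for some matrix $H$, all elements of $\partial f^*(b+h)$ have the form $x(b)+Hh+o(|h|)$.

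Write $x=x(b)$. For small $h$ we have $f^*(b+h)\le f^*(b)+\langle x,h\rangle+C|h|^2$, with $C$ depending on $b$. Hence

$$f(y)-f(x)-\langle b,y-x\rangle\ge\langle h,y-x\rangle-C|h|^2.$$

Taking $h=(y-x)/(2C)$ proves (R1). Condition (R2) is automatic.

For $T\subset A\subset U$, let $E(A,T)$ consist of those $b$ for which the active set at $x(b)$ is $A$ and $b\in\operatorname{conv}\{\nabla\phi_u(x(b)):u\in T\}$. There are finitely many such sets, and they are measurable. So almost every $b$ is a density point of each one that contains it.

Let $b\in E(A,T)$ be a density point. For every $h$ there are $t_i\downarrow0$ and $h_i\to h$ such that $b_i=b+t_ih_i\in E(A,T)$. The functions $\phi_u$, $u\in A$, agree at $x$ and at $x(b_i)=x+t_iHh+o(t_i)$. Thus $Hh$ is orthogonal to the differences of the active gradients, and so $\dim\ker H\ge d$.

If $Hh=0$, then $b_i$ lies within $o(t_i)$ of the affine hull of $\{\nabla\phi_u(x):u\in T\}$. This hull contains $b$, so $h$ is parallel to it. Consequently $d\le\dim\ker H\le|T|-1$, which is (R3). ∎

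## 4. Modifications

With $\varepsilon^0=0$, Algorithm 2.1 becomes the method of [7], and parts (i) and (iii) of Theorem 3.1 still apply. The next result shows that the critical size remains $d+1$ for strictly convex pieces, barring an exact hit on $x^*$. For linear pieces, however, it can be due entirely to the tolerance.

**PROPOSITION 4.1.** *Let $x^*$ be regular and $\varepsilon^0=\varepsilon_s=0$.*

(i) *Suppose that every $\phi_u$ is strictly convex, that $|J^k|\le d$ for all $k$, and that no $y^j$ equals $x^*$. Then $\limsup k|v^k|>0$. Moreover, there are $c',\alpha>0$, depending on the run, such that $|v^k|\ge c'k^{-\alpha}$ for all $k$ and $f(x^k)-f(x^*)\ge c'k^{-\alpha}$ for infinitely many $k$.*

(ii) *Suppose that every $\phi_u$ is a linear form. Then $|v^k|\le Ce^{-ck}$ for every selection, including $J^k=\{k\}$.*

*Proof.* (i) We keep the normalization of Section 3. By strict convexity every cut is negative at $0$, so $e_k>0$. Relations (20) and (21) did not use $\varepsilon^0>0$. For large $j$ we have $\Lambda_j\le\frac12$, and so $1-\Lambda_j\ge\exp(-2\Lambda_j)$. Hence, for large $k$,

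$$e_j\ge e_k\exp\bigl(-C(k\Psi_k)^{1/2}\bigr)\qquad\text{for }k\le j\le2k.$$

Since $k\Psi_k\le C$, iteration of this inequality bounds $e_k$ below by a multiple of a negative power of $k$. The two power bounds now follow from (7), (9) and (11), as in Theorem 3.1(ii). If $k\Psi_k\to0$, then $e_{2k}\ge\frac34e_k$ for all sufficiently large $k$, which contradicts $0<e_k\le C/k$.

(ii) Here $x^*=0$ and $V=R^N$, so $\sigma|x|\le f(x)\le L|x|$. All cuts are linear. Thus $\ell^k=\langle p^k,y^{k+1}\rangle$ and $2q_k=|x^k|^2-|y^{k+1}|^2$. For large $k$ we have $|p^k|\le\sigma/2$, and hence $|\ell^k|\le f(y^{k+1})/2$.

At a null step, apply (12) and (13) with $F=f_{k+1}$ and $h\ge\sigma|y^{k+1}|/2$. This gives $|y^{k+2}|\le(1-c)|y^{k+1}|$. Failure of the test in Step 4 also gives $(1-m_L)f(x^k)\le2L|y^{k+1}|$.

At a serious step, (9) gives

$$f(x^{k+1})\le\frac{1-m_L}{1-m_L/2}f(x^k),$$

while (14) gives $|y^{k+2}|\le|x^{k+1}-p^k|=|2x^{k+1}-x^k|\le3f(x^k)/\sigma$.

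For a sufficiently large constant $A$, the quantity $Af(x^k)+|y^{k+1}|$ therefore decreases by a fixed factor at either kind of step. It dominates a positive multiple of $|v^k|$. ∎

For instance, let $f$ be the support function of a simplex in $R^N$ with $0$ in its interior. With $\varepsilon^0=0$, one ordinary subgradient gives linear convergence. With any $\varepsilon^0>0$, however small, $N+1$ are necessary.

The lower bounds do not need the full force of (R3). Suppose that (R1) and (R2) hold and that $0$ is not a convex combination of $M$ or fewer active gradients. Define $\sigma$ as the least norm of such a combination. Then (18) holds for all large $k$ with $|J^k|\le M$. The proofs of Theorem 3.1(ii) and Proposition 4.1(i) therefore apply with $M$ in place of $d$.

Any fixed positive weight on the quadratic term in (5) reduces to the weight used here by scaling $x$. Hence the critical size does not depend on that weight.

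## 5. Conclusions

On a regular minimax problem evaluated as in (2), the aggregate subgradient method with a positive initial tolerance can converge linearly precisely when it may store $\dim\partial f(x^*)+1$ ordinary subgradients. Below this size no selection rule improves on the order $1/k$. The adaptively chosen tolerance then stays within constant factors of the preassigned sequence $1/k$.

The lower bound concerns Algorithm 2.1, with its single aggregate, fixed quadratic term and absence of resets. It does not apply to all methods with limited storage; see [2] for a nearly linearly convergent one. The linear rate supplied by our proof is very conservative. We do not know a realistic estimate of it, or whether a simple deterministic rule attains the critical size on every regular problem.

## References

1. M. D. CANON & C. D. CULLUM, "A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm," *SIAM J. Control*, v. 6, 1968, pp. 509–516.

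2. D. DAVIS & L. JIANG, "A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth," arXiv:2205.00064.

3. M. DÍAZ & B. GRIMMER, "Optimal convergence rates for the proximal bundle method," *SIAM J. Optim.*, v. 33, 2023, pp. 424–454.

4. Y. DU & A. RUSZCZYŃSKI, "Rate of convergence of the bundle method," *J. Optim. Theory Appl.*, v. 173, 2017, pp. 908–922.

5. D. W. HEARN, S. LAWPHONGPANICH & J. A. VENTURA, "Finiteness in restricted simplicial decomposition," *Oper. Res. Lett.*, v. 4, 1985, pp. 125–130.

6. A. J. HOFFMAN, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, v. 49, 1952, pp. 263–265.

7. K. C. KIWIEL, "An aggregate subgradient method for nonsmooth convex minimization," *Math. Programming*, v. 27, 1983, pp. 320–341.

8. K. C. KIWIEL, "An algorithm for nonsmooth convex minimization with errors," *Math. Comp.*, v. 45, 1985, pp. 173–180.

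9. J. LIANG, "Primal-dual proximal bundle and conditional gradient methods for convex problems," arXiv:2412.00585.

10. Z. LIN & Z. ZHANG, "Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration," arXiv:2609.11480.

11. F. MIGNOT, "Contrôle dans les inéquations variationelles elliptiques," *J. Funct. Anal.*, v. 22, 1976, pp. 130–185.

12. Z. ZHANG & S. SRA, "Linearly convergent algorithms for nonsmooth problems with unknown smooth regions," arXiv:2507.19465.
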